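\documentclass[a4paper,11pt,oneside]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gmm}{\gamma_{\mathsf{minimax}}}
\newcommand{\gh}{\gamma_{\mathsf{hash}}}
\newcommand{\gc}{\gamma_{\mathsf{convex}}}

\begin{document}

\title{The price of a single hash table in low-noise classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efremenko, Kontorovich and Noivirt replace nearest-neighbor search by a majority vote in one hash bucket, and prove a convergence rate whose exponent is about half the minimax one. We determine how much of this loss is unavoidable, over all learners that use one data-independent hash table and label each bucket from its own contents. The setting is $[0,1]^d$ with fixed $d\ge2$, H\"older exponent $\alpha\le1$, Tsybakov exponent $\beta\le d/\alpha$, and the strong density assumption. We find the best rate exponent that holds for all values of the constants in these assumptions. It equals the minimax exponent if and only if $\beta\le1+2/d$. At $\beta=d/\alpha$, the ratio of the two exponents tends to $1/2$ as $d$ grows, so the quadratic slowdown is real for every hash function. For $\beta>1+2/d$, convex buckets, including those of $p$-stable hashing, are polynomially worse than the best hash, which surrounds each bucket with a sparse halo. The lower bound rests on an isoperimetric isolation argument for the missing mass.
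\end{abstract}

\section{Introduction}

The $k$-nearest neighbor rule is statistically hard to beat. Suppose that the regression function is $\alpha$-H\"older, the Tsybakov noise exponent is $\beta$, and the marginal has a density bounded below on a regular support in $\mathbb{R}^d$. Then $k$-NN has excess risk $O(n^{-\alpha(1+\beta)/(2\alpha+d)})$, which is minimax for $\alpha\beta\le d$ \citep{AT07,CD14,GKM16}. Its drawback is the proximity search needed for each query.

\citet{EKN20} dispense with the search. They hash the sample into one table, using a locality-sensitive hash (LSH) drawn independently of the data, and answer a query by the majority label in its bucket. For H\"older regression functions they obtain query time $O(d\log n)$ and excess risk $O(n^{-\alpha/(2d+6)})$. They regard the roughly halved exponent as the cost of the speedup, and ask whether it can be avoided.

Under the H\"older condition alone it can: the cubic histogram is a one-table classifier, and it is classical that it attains $n^{-\alpha/(2\alpha+d)}$ \citep[see][Chapter 4]{GKKW02}. This does not settle the comparison with $k$-NN, whose rate improves as the noise decreases. At low noise, the main source of error may be the buckets that barely touch the support and receive few or no training points. The missing mass, a proof device for \citet{EKN20}, then becomes the obstacle itself. This paper asks how far a better hash function can reduce it.

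\paragraph{Our contribution.}
We find the optimal exponent of one-table, data-independent hash learners under the H\"older, margin and strong density assumptions, for $d\ge2$, $\alpha\le1$ and $\alpha\beta\le d$. The lower bound allows arbitrary measurable buckets, unlimited computation, and any rule that labels a bucket from its contents. It matches our upper bound up to a factor $n^\eps$, on a class whose constants depend on $\eps$. Hashing costs nothing in the exponent up to $\beta=1+2/d$ and has a polynomial cost beyond that point. The slowdown is always less than quadratic, but comes arbitrarily close. We also find the optimal exponent for convex buckets, which is strictly smaller when $\beta>1+2/d$.

\paragraph{Related work.}
The closest results concern cubic histograms with $\alpha=1$. \citet{KK07} prove the rate $n^{-(1+\beta)/(3+\beta+d)}$ under the margin condition. They obtain the minimax rate if, in addition, every cell of positive mass has mass comparable to its volume. \citet{CGTW} weaken this requirement and recover the minimax rate for $\beta\le1$. Both conditions tie the distribution to the partition. The strong density assumption of \citet{AT07} concerns the distribution alone, and we show that for $\beta>1+2/d$ it is not enough, whichever data-independent partition is used.

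Mondrian and hyperplane partitions attain minimax rates in H\"older regression \citep{MGS20,OT24}. Lower bounds for particular random partitions appear in \citet{AG14} and \citet{Klu21}. Lower bounds for LSH \citep{MNP07,OWZ14} concern collision probabilities as the dimension grows, whereas ours hold in fixed dimension. We know of no earlier bound separating all data-independent partitions from the minimax rate on our class.

Our isolation argument applies the random thinning of \citet{VV86} at every scale. It also resembles results on boundary points accessible by John curves \citep{KNN,Azz}, where an $\eps$ in an exponent is likewise traded against a regularity constant. We do not use those results.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:learner} describes the optimal learners. Sections~\ref{sec:iso}--\ref{sec:upper} contain the proofs, with two routine lemmas left to the appendix.

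\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning model.}
Throughout, $d\ge2$, $0<\alpha\le1$ and $0\le\beta\le d/\alpha$ are fixed, and
\[
a:=\alpha(1+\beta).
\]
We equip $\X=[0,1]^d$ with the $\ell_\infty$ norm, so the closed ball $B(x,r)$ is a cube. Other norms only change constants. Lebesgue measure is $\lambda$. A nonempty compact $A\subseteq\X$ is \emph{$\kappa$-regular} if $\lambda(A\cap B(x,r))\ge\kappa r^d$ for all $x\in A$ and $r\le1$.

The learner receives $n$ iid examples from a distribution $\D$ on $\X\times\{0,1\}$. Let $\mu$ be its marginal on $\X$ and $f(x)=2\,\mathbb{P}(Y=1\mid X=x)-1$. For $K\ge1$, the class $\PP(K)$ consists of the distributions satisfying
\begin{itemize}
\item[A1.] $|f(x)-f(x')|\le K\nrm{x-x'}^\alpha$ for all $x,x'\in\X$;
\item[A2.] $\mu(0<|f|\le t)\le Kt^\beta$ for all $t>0$;
\item[A3.] the support of $\mu$ is $(1/K)$-regular, and $\mu$ has a density with values in $[1/K,K]$ there.
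\end{itemize}
These are the H\"older, margin and strong density assumptions of \citet{AT07}, with their constants merged into one. The excess risk $\Ex(\D)$ of a learner is its error probability minus the Bayes risk. Equivalently, it is the expectation of $|f(X)|$ on the event that the prediction differs from the Bayes label. By Theorems 3.3 and 3.5 of \citet{AT07}, for large enough $K$ the minimax excess risk is of order $n^{-\gmm}$, where $\gmm=a/(2\alpha+d)$.

\paragraph{Hash learners.}
A \emph{hash learner} draws a random seed, independently of the data. The seed determines countably many measurable functions $\phi_b:\X\to[0,1]$ with $\sum_b\phi_b=1$. Every point $x$, whether a training point or a query, is independently sent to bucket $b$ with probability $\phi_b(x)$. Each bucket receives one label, an arbitrary function of the seed, of $b$, and of the labeled examples sent to $b$. A query is given the label of its bucket. All these choices may depend on $n,d,\alpha,\beta,K$.

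Ordinary hash functions are the case where the $\phi_b$ are indicators. The learner is \emph{convex} if they are indicators of convex sets. The learner of \citet{EKN20} concatenates the $p$-stable hashes of \citet{DIIM04}. Its buckets are intersections of slabs, so it is convex for every choice of its parameters.

\paragraph{Missing mass.}
A bucket of mass $k/n$ is empty with probability about $e^{-k}$, and so adds about $ke^{-k}/n$ to the expected missing mass. A support is therefore harmful to a bucket when it meets the bucket in volume of order $1/n$.

\paragraph{Constants.}
The letters $c,C$ denote positive constants depending only on $d,\alpha,\beta,K$ (and on $\eps$, where it appears). Those written $c_d,C_d$ depend only on $d$. We always assume that $n$ is large in terms of the same parameters.

\section{Main Results}\label{sec:main}

If $\beta\le1+2/d$, put $\gh=\gc=\gmm$. If $\beta>1+2/d$, put
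\[
\Gamma(\sigma)=\frac{a}{a+d}\Big(1+\frac{a}{d(a+\sigma+1)}\Big),\qquad
\gh=\Gamma\Big(\max\Big\{d-1,\frac2{\beta-1}\Big\}\Big),\qquad
\gc=\Gamma(d).
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$, $0<\alpha\le1$ and $0\le\beta\le d/\alpha$.
\begin{itemize}
\item[(a)] For every $\eps>0$ there are $K$ and $n_0$ such that, for $n\ge n_0$, every hash learner satisfies
\[
\sup_{\D\in\PP(K)}\Ex(\D)\ge n^{-\gh-\eps}.
\]
For convex hash learners the same holds with $\gc$ in place of $\gh$.
\item[(b)] There is a hash learner, using majority votes and depending only on $n,d,\alpha,\beta$, such that for every $K$,
\[
\sup_{\D\in\PP(K)}\Ex(\D)=O(n^{-\gh}\log n).
\]
A randomly shifted grid, which is convex, does the same with $\gc$ in place of $\gh$.
\end{itemize}
\end{theorem}

For $\beta>1+2/d$ the three exponents are distinct:
\[
\tfrac12\gmm<\gc<\gh<\gmm.
\]
The first inequality follows from $\gc>a/(a+d)$ and $a\le\alpha+d$. The second holds because $\Gamma$ is decreasing. For the third, put $u=\alpha(\beta-1)$ and note that
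\[
\gh\le\Gamma\Big(\frac2{\beta-1}\Big)=\frac a{a+d}\Big(1+\frac u{du+d}\Big),\qquad
\gmm=\frac a{a+d}\Big(1+\frac u{2\alpha+d}\Big),
\]
where $du>2\alpha$. At $\beta=d/\alpha$ we have $\gmm\to1$ and $\gh\to1/2$ as $d\to\infty$. In this regime a hash learner needs nearly the square of the sample size that suffices for $k$-NN. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
\textbf{Exponent} & $d=3$ & $d=10$ & $d=100$\\\hline
guarantee of \citet{EKN20} & 0.083 & 0.038 & 0.005\\
guarantee of \citet{KK07} & 0.444 & 0.478 & 0.498\\
best convex hash learner (this paper) & 0.667 & 0.550 & 0.505\\
best hash learner (this paper) & 0.680 & 0.551 & 0.505\\
minimax & 0.800 & 0.917 & 0.990
\end{tabular}
\caption{Rate exponents for $\alpha=1$ and $\beta=d$. The first guarantee uses only A1, and the second only A1 and A2.}
\label{tab}
\end{table}

\paragraph{Remark.}
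Part (a) limits what can be gained by changing the hash family or the voting rule. It is not a lower bound on query time. It does not cover several tables, data-dependent hashing, or labeling a bucket from the contents of other buckets.

\paragraph{Open problem.}
Theorem~\ref{thm:main} identifies $\gh$ as the supremum of the exponents attainable for every $K$. Does part (a) hold for one $K$ and all $\eps$ at once?

\medskip
The main tool is a random regular support that is harmful, with appreciable probability, to any bucket that is mostly localized, whatever its shape. One should think of $\pi$ below as the intensity of sample points in a bucket, and of $s\approx n^{-1/d}$ as the spacing of the sample.

\begin{theorem}\label{thm:iso}
For every $d\ge2$ and $\eps>0$ there is a $\kappa>0$ such that, for each $0<s<1/3$, there is a random $\kappa$-regular set $A\subseteq\X$ with the following property. Let $Q\ge1$, and let $\pi$ be a measure on $\X$ with density at most $s^{-d}$ such that
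\begin{itemize}
\item[(i)] $\pi(\X)\ge10$;
\item[(ii)] $\pi$ gives mass at most $1/10$ to the complement of some ball of radius $1/8$;
\item[(iii)] $\pi$ gives mass at most $Q^{d-1}$ to the complement of some ball of radius $Qs$.
\end{itemize}
Then
\[
\E\big[\pi(A)e^{-\pi(A)}\big]\ge\kappa s^\eps/Q.
\]
\end{theorem}

\paragraph{Remark.}
The law of $A$ does not depend on $\pi$ or $Q$. The allowance $Q^{d-1}$ in (iii) is the surface area of the ball in units of $s$. It comes from the isoperimetric inequality, and it is the source of the term $d-1$ in $\gh$.

\section{Halo based Learner}\label{sec:learner}

For $\beta>1+2/d$, the upper and lower bounds use the same scales. Given $s<1$ and $\sigma\in[d-1,d]$, define
\begin{equation}\label{eq:scales}
Q=s^{-a/(a+\sigma+1)},\qquad R=Qs,\qquad h=(s^d/Q)^{1/(a+d)}.
\end{equation}
Then $R\to0$ as $s\to0$, and
\begin{equation}\label{eq:ident}
R^aQ^{\sigma+1}=1,\qquad \frac{s^d}{Q}=h^{a+d},\qquad h^a=s^{d\,\Gamma(\sigma)},\qquad \frac hR=Q^{-\frac{d-\sigma}{a+d}}.
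\end{equation}

\paragraph{The shifted grid.}
The buckets are the cubes of a uniformly translated grid of side $h$. For $\beta\le1+2/d$ we take $h=n^{-1/(2\alpha+d)}$, and this learner serves for both claims of Theorem~\ref{thm:main}(b). Otherwise we take $h$ from (\ref{eq:scales}) with $s=n^{-1/d}$ and $\sigma=d$.

\paragraph{Adding halos.}
Let $\beta>1+2/d$. A grid cube near the support meets it in volume about $1/n$ with probability up to $s/h$. We lower this to $s/R$ by letting each bucket also collect a few points from a much larger cube, mostly near its boundary. Put
\[
\tau=\frac2{\beta-1}<d,\qquad \sigma=\max\{d-1,\tau\},\qquad s=n^{-1/d},
\]
and take $Q,R,h$ from (\ref{eq:scales}). For $z\in\Z^d$, the \emph{core} of bucket $z$ is $T_z=hz+[0,h)^d$.

We stagger the centers so that the boundaries of different halos do not pile up. Let $m=\lceil8R/h\rceil$. Let $\iota_i(z)\in\{0,\dots,m^{d-1}-1\}$ be the integer whose base-$m$ digits are $z_j\bmod m$, $j\ne i$. The center $o_z\in T_z$ has $i$th coordinate $h(z_i+m^{1-d}\iota_i(z))$. The seed is a radius $\rho$, uniform on $[2R,3R]$. With $\psi(\delta)=(1+\delta/s)^{\tau-d}$ for $\delta\ge0$ and $\psi(\delta)=0$ for $\delta<0$, set
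\begin{equation}\label{eq:halo}
\chi_z(x)=\frac1{4d}\,\psi\big(\rho-\nrm{x-o_z}\big),\qquad
\phi_z=\chi_z+\Big(1-\sum_{z'}\chi_{z'}\Big)\mathbf 1_{T_z}.
\end{equation}
We call $\chi_z$ the \emph{halo} of bucket $z$.

\begin{algorithm}[ht]
\caption{Halo based learner}\label{alg}
\begin{algorithmic}[1]
\Require sample $(x_1,y_1),\dots,(x_n,y_n)$
\State draw $\rho$ uniformly from $[2R,3R]$
\For{$i=1,\dots,n$}
\State draw $z$ with probability $\phi_z(x_i)$ and put $(x_i,y_i)$ in bucket $z$
\EndFor
\State give each bucket its majority label, or $0$ if it is tied or empty
\State on a query $x$, draw $z$ with probability $\phi_z(x)$ and output the label of bucket $z$
\end{algorithmic}
\end{algorithm}

The next lemma shows that the $\phi_z$ are valid probabilities and that the halos are light.

\begin{lemma}\label{lem:halo}
Let $\zeta=(h/R)^a\log n$. For large $n$ and all $x,z,\rho$,
\[
\sum_{z'}\chi_{z'}(x)\le1,\qquad \E_\rho\sum_{z'}\chi_{z'}(x)\le C\zeta,\qquad \int\chi_z\,d\lambda\le C\zeta h^d.
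\]
\end{lemma}

Appendix~\ref{app:halo} proves this, and shows how to draw $z$ with $O(d)$ real operations. If an ordinary hash function is wanted, let all points in one cube of a grid of side $n^{-4/d}$ share their coins, and make these coins part of the seed. The sample and the query fall in distinct cubes except with probability $O(n^{-2})$, so the rate is unchanged.

\section{Proof of Theorem~\ref{thm:iso}}\label{sec:iso}

\paragraph{Construction.}
Let $M\ge2$ be an integer, chosen below in terms of $d$ and $\eps$. A \emph{level-$j$ cell} is a closed cube of the grid of side $\rho_j=M^{-j}/3$ in $\X$. A \emph{level-$j$ block} is a cube made of $3^d$ such cells. Thus $\X$ is the only level-$0$ block. The \emph{children} of a level-$j$ block are all the level-$(j+1)$ blocks inside it; they may overlap. Let $J\ge1$ be the first level with $\rho_J\le s$, so that $\rho_J>s/M$. Put $L=\lceil d\log_2(3M)\rceil+1$.

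For each block $u$ of level at most $J$ we define a random set $A_u\subseteq u$. Choose one of the $3^d$ cells of $u$ uniformly and call it the \emph{anchor}. At level $J$, the set $A_u$ is the anchor. At earlier levels, draw $i$ uniformly from $\{1,\dots,L\}$ and keep each child independently with probability $2^{-i}$. Then $A_u$ is the union of the anchor and of independently generated sets $A_v$, one for each kept child $v$. Let $A=A_\X$.

\paragraph{Regularity.}
A point $x\in A$ lies in the anchor of the last block of some chain $\X=u_0\supset\dots\supset u_j$, all of whose anchors are in $A$. Let $r\le1$. If $r<3\rho_j$, that anchor covers volume at least $(r/3)^d$ of $B(x,r)$. Otherwise take the first $i\le j$ with $3\rho_i\le r$. The anchor of $u_i$ lies in $B(x,r)$ and has side $\rho_i\ge r/(3M)$. So $A$ is always $(3M)^{-d}$-regular.

\paragraph{Isolating a finite set.}
Fix a nonempty finite $F\subset\X$ that avoids all cell boundaries, has diameter less than $1/3$, and has at most $N$ points outside a ball $B_0$ of radius $Qs$. A set \emph{isolates} $F$ if its intersection with $F$ is nonempty and lies in one level-$J$ cell. Let $p(u)$ be the probability that $A_u$ isolates $F$.

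A cell or block is \emph{occupied} if it meets $F$. A block is \emph{mixed} if it has both an occupied and an unoccupied cell. The block $\X$ is mixed, since $F$ cannot meet two opposite corner cells. A mixed level-$J$ block has $p(u)\ge3^{-d}$.

Let $u$ be mixed, of level $j<J$. Suppose it contains $S$ occupied level-$(j+1)$ cells, $T$ occupied children and $V$ mixed children. Then $1\le T\le\min\{3^dS,(3M)^d\}$. With probability at least $3^{-d}/L$, the anchor is unoccupied and $2T\le2^i<4T$. Given this, each occupied child is the only occupied child kept with probability $2^{-i}(1-2^{-i})^{T-1}\ge1/(8T)$. These events are disjoint, and on the event for $v$ we have $A_u\cap F=A_v\cap F$. Hence
\begin{equation}\label{eq:rec}
p(u)\ge\frac{c_d}{LS}\sum_{v}p(v),
\end{equation}
where, here and below, $v$ ranges over the mixed children of $u$.

The edge-isoperimetric inequality of \citet{BL91} states that a set $U$ of at most half the vertices of the grid graph $\{1,\dots,k\}^d$ has at least
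\[
\min_{1\le r\le d}r|U|^{1-1/r}k^{d/r-1}\ge|U|^{1-1/d}
\]
boundary edges, the minimum being over integers $r$. Apply it to the $(3M)^d$ level-$(j+1)$ cells of $u$. Since $u$ is mixed, at least $M^d\ge3^{-d}S$ of them are unoccupied. So there are at least $(3^{-d}S)^{1-1/d}$ adjacent pairs consisting of an occupied and an unoccupied cell. Each pair lies in a child, which is then mixed, and a child contains at most $d3^d$ pairs. Thus $V\ge c_dS^{1-1/d}$. As $S^{1/d}\le3M$, this gives
\[
S\le C_dV^{d/(d-1)}\qquad\text{and}\qquad S\le C_dMV.
\]
In particular $V\ge1$, and by induction $p>0$ on mixed blocks. Put $q=p^{-(d-1)}$. The power mean inequality gives
\[
\sum_vp(v)\ge V^{d/(d-1)}\Big(\sum_vq(v)\Big)^{-1/(d-1)},
\]
and trivially $\sum_vp(v)\ge V\min_vp(v)$. Inserting these in (\ref{eq:rec}), we obtain
\begin{equation}\label{eq:two}
q(u)\le\Lambda\sum_vq(v),\qquad q(u)\le\Lambda M^{d-1}\max_vq(v),
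\end{equation}
where $\Lambda=C_dL^{d-1}$. We take $C_d$ large enough that also $q\le\Lambda$ on mixed level-$J$ blocks.

Let $j_0$ be the last level in $\{0,\dots,J\}$ with $\rho_{j_0}\ge Qs$, or $0$ if there is none. Then $\rho_{j_0}\le MQs$, so $M^{J-j_0}\le M^2Q$. By the second inequality in (\ref{eq:two}), every mixed level-$j_0$ block has $q\le\Lambda^{J-j_0+1}(M^2Q)^{d-1}$.

Now expand $q(\X)$ by the first inequality in (\ref{eq:two}) into a sum over chains of mixed blocks. Stop a chain at level $j_0$ if its block there meets $B_0$, and otherwise continue to level $J$. At each level up to $j_0$, at most $6^d$ blocks meet $B_0$, so there are at most $6^{dJ}$ chains of the first kind. A chain of the second kind ends in a block containing one of the points outside $B_0$. Each point of $F$ lies in at most $3^d$ blocks per level, so there are at most $3^{dJ}N$ such chains. Therefore
\[
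q(\X)\le(6^d\Lambda)^{J+1}\big((M^2Q)^{d-1}+N\big).
\]
Since $\Lambda$ is polylogarithmic in $M$, we can fix $M$ with $6^d\Lambda\le M^{\eps(d-1)}$. Using $M^{J+1}\le M^2/s$, we conclude that
\begin{equation}\label{eq:isolate}
\mathbb{P}(A\text{ isolates }F)\ge M^{-2-2\eps}s^\eps\,(Q^{d-1}+N)^{-1/(d-1)}.
\end{equation}

\paragraph{From sets to measures.}
Let $F$ be a Poisson process with intensity $\pi$, independent of $A$. By (i)--(iii) and Markov's inequality, with probability at least $1-e^{-10}-\frac1{10}-\frac1{10}>\frac12$ it satisfies the conditions above with $N=10Q^{d-1}$. By (\ref{eq:isolate}), $A$ isolates $F$ with probability at least $M^{-2-2\eps}s^\eps/(22Q)$.

On the other hand, every level-$J$ cell $Z$ has $\pi(Z)\le1$. So, given $A$, the probability of isolation is at most
\[
\sum_Z\pi(A\cap Z)\,e^{-\pi(A\setminus Z)}\le e\,\pi(A)e^{-\pi(A)}.
\]
The theorem follows with $\kappa=\min\{(3M)^{-d},M^{-2-2\eps}/(22e)\}$.\qed

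\section{Proof of Theorem~\ref{thm:main}(a)}\label{sec:lower}

We first show that a learner with small risk has many buckets, most of them nearly localized. Theorem~\ref{thm:iso} then handles the buckets with little outlying mass, and label noise handles the rest.

\subsection*{Hard distributions}

In this section, for $r\in\{1,\frac12,\frac14,\dots\}$, an \emph{$r$-cell} is a closed dyadic cube of side $r$ in $\X$. Two sets \emph{touch} if they intersect. As in \citet{AT07}, we confine the noisy region to a small cube. For $0<\Delta\le1$, let $w$ be the least power of two that is at least $\min\{1,8\Delta^{\beta/d}\}$. Since $\alpha\beta\le d$,
\[
\Delta^{1/\alpha}\le\Delta^{\beta/d}\le w\le16\Delta^{\beta/d}.
\]
A \emph{$\Delta$-window} is a $w$-cell $W$. A uniformly random window contains any given point with probability at least $w^d\ge\Delta^\beta$.

Let $G\subseteq W$ and $H\subseteq\X$ be compact, with $\dist(G,H)\ge\Delta^{1/\alpha}$; one of them may be empty. Define $\D^+$ and $\D^-$ by taking $\mu$ uniform on $G\cup H$ and
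\[
f=\pm\Delta/2\ \text{ on }G,\qquad f(x)=\big(\Delta+\dist(x,W)^\alpha\big)/2\ \text{ on }H.
\]

\begin{lemma}\label{lem:hard}
If $G\cup H$ is $\kappa$-regular, then $\D^\pm\in\PP(K)$ for some $K$ depending only on $\kappa,d,\alpha,\beta$. Moreover, $G\cup H$ is $64^{-d}$-regular in each of these cases:
\begin{itemize}
\item[(a)] $G$ is a union of $r$-cells, and $H$ is the union of the $r$-cells not touching $G$;
\item[(b)] $8r\le w$, the set $G$ consists of one $r$-cell from each $8r$-cell of $W$, and $H$ is the union of the $w$-cells not touching $W$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:hard}. Fix $\eps$, take $\kappa\le64^{-d}$ from Theorem~\ref{thm:iso}, and take $K$ from Lemma~\ref{lem:hard}. Put $s=(Kn)^{-1/d}$. If $\beta\le1+2/d$, let $h=n^{-1/(2\alpha+d)}$. Otherwise define $Q,R,h$ by (\ref{eq:scales}), with $\sigma=d$ for the convex claim and $\sigma=\max\{d-1,2/(\beta-1)\}$ for the general one. In every case $h^a$ is of order $n^{-\gamma}$, where $\gamma$ is the exponent in question.

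We will use $O(\log n)$ finitely supported priors on $\PP(K)$, none of which depends on the learner. Averaging over the seed, we can fix a seed for which the sum $E$ of the average excess risks under these priors is at most $C\log n\cdot\sup_\D\Ex(\D)$. We assume
\begin{equation}\label{eq:contra}
E\le s^{2\eps}h^a
\end{equation}
and derive a contradiction for large $n$. This gives $\sup_\D\Ex(\D)\ge n^{-\gamma-2\eps}$ for large $n$, which suffices since $\eps$ is arbitrary. All $o(\cdot)$ terms below are uniform over learners.

For the fixed seed, put
\[
d\nu_b=\phi_b\,d\lambda,\qquad v_b=\nu_b(\X),\qquad \pi_b=s^{-d}\nu_b,\qquad D_b(r)=\min_{z\in\X}\nu_b\big(\X\setminus B(z,r)\big).
\]
We discard buckets with $v_b=0$. Note that $\sum_bv_b=1$ and $v_b\le(2h)^d+D_b(h)$.

\subsection*{Two bounds on the risk}

\begin{lemma}\label{lem:bias}
For each $0<r\le1$ there is a prior under which the average excess risk is at least $c\,r^a\sum_bD_b(r)$.
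\end{lemma}

\begin{proof}
Take a power of two $r'\in(r/4,r/2]$, let $\Delta=(r')^\alpha$, and draw a uniformly random $\Delta$-window. Put each of its $r'$-cells in $G$ independently with probability $1/2$. Let $H$ be as in Lemma~\ref{lem:hard}(a), and use $\D^-$.

The Bayes label is $0$ on $G$ and $1$ on $H$, we have $|f|\ge\Delta/2$ on both, and the density is at least $1$. Whichever label bucket $b$ gets, it therefore contributes at least
\[
\frac\Delta2\min\{\nu_b(G),\nu_b(H)\}\ge\frac{\Delta\,\nu_b(G)\nu_b(H)}{2v_b}.
\]
If $\nrm{x-y}>r$, the cells of $x$ and $y$ do not touch, so $\mathbb{P}(x\in G,\,y\in H)\ge\Delta^\beta2^{-1-3^d}$. Hence
\[
\E[\nu_b(G)\nu_b(H)]\ge c\Delta^\beta\int\nu_b\big(\X\setminus B(x,r)\big)\,d\nu_b(x)\ge c\Delta^\beta v_bD_b(r).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\Delta,W,G,H$ be as above, with $G\cup H$ $\kappa$-regular. The average of the excess risks under $\D^+$ and $\D^-$ is at least
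\[
\frac{\Delta s^d}8\sum_b\pi_b(G)\exp\big(-\Delta^2\pi_b(G)\big).
\]
\end{lemma}

\begin{proof}
The two distributions differ only in the labels on $G$, where the Kullback--Leibler divergence per label is at most $\Delta^2$. The two laws of the contents of bucket $b$ thus have divergence at most $nK\nu_b(G)\Delta^2=\Delta^2\pi_b(G)$. By the Bretagnolle--Huber inequality \citep[Theorem 2.2 and Lemma 2.6]{Tsy09}, any test between two laws at divergence $\theta$ has average error at least $e^{-\theta}/4$. The label of $b$ is such a test, and an error costs at least $\Delta\nu_b(G)/2$.
\end{proof}

By (\ref{eq:contra}) and Lemma~\ref{lem:bias} with $r=h$,
\begin{equation}\label{eq:local}
\sum_bD_b(h)=o(1).
\end{equation}

This already settles $\beta\le1+2/d$, where the claim is the known minimax bound. Indeed, by (\ref{eq:local}) the buckets with $v_b\le2(2h)^d$ have total volume $1-o(1)$. Take $\Delta=h^\alpha$, let $G$ be a random $\Delta$-window, and let $H$ be as in Lemma~\ref{lem:hard}(a) with $r=w$. These buckets have $\Delta^2\pi_b(G)\le C$, so Lemma~\ref{lem:noise} gives $E\ge c\Delta^{1+\beta}=ch^a$, contradicting (\ref{eq:contra}).

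From now on $\beta>1+2/d$. Lemma~\ref{lem:noise} with $\Delta=1$, $G=\X$ and $H=\emptyset$ gives
\begin{equation}\label{eq:small}
\sum_{b:\ \pi_b(\X)<10}v_b\le8e^{10}E=o(1).
\end{equation}
Call $b$ \emph{exposed} if $\pi_b$ satisfies (i)--(iii) of Theorem~\ref{thm:iso} with $4Q$ in place of $Q$. Apply Lemma~\ref{lem:noise} with $\Delta=1$, $H=\emptyset$, and $G$ the random set of that theorem. Each exposed bucket contributes at least $cs^{d+\eps}/Q=cs^\eps h^{a+d}$ to $E$. By (\ref{eq:contra}),
\begin{equation}\label{eq:exposed}
\text{the number of exposed buckets is }o(h^{-d}).
\end{equation}

\subsection*{Convex buckets}

Here $\sigma=d$, so $R=h$. Suppose a convex bucket has $D_b(h)<4^{-d}v_b$ and diameter $\delta$. Shrink it by a factor of $4$ about any of its points $x$. The result is a subset of the bucket of volume $4^{-d}v_b$, so it meets the ball defining $D_b(h)$. Thus $x$ is within $\delta/4$ of that ball. It follows that $\delta\le2h+\delta/2$, that is, $\delta\le4h$.

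By (\ref{eq:local}) and (\ref{eq:small}), the buckets with diameter at most $4h$ and $\pi_b(\X)\ge10$ have total volume $1-o(1)$. There are at least $(1-o(1))(4h)^{-d}$ of them, and all are exposed. This contradicts (\ref{eq:exposed}).

\subsection*{Arbitrary buckets}

By (\ref{eq:local}), (\ref{eq:small}) and $v_b\le(2h)^d+D_b(h)$, at least $(1-o(1))(2h)^{-d}$ buckets have $\pi_b(\X)\ge10$. Lemma~\ref{lem:bias} with $r=R$ and $r=1/8$, together with (\ref{eq:contra}) and (\ref{eq:ident}), gives
\[
\sum_bs^{-d}D_b(R)=o(h^{-d}Q^\sigma),\qquad \sum_bs^{-d}D_b(1/8)=o(h^{-d}/Q).
\]
By Markov's inequality and (\ref{eq:exposed}), at least $ch^{-d}$ buckets satisfy (i) and (ii), have $s^{-d}D_b(R)\le Q^\sigma$, and are not exposed. We consider only these.

Let $r$ be the power of two in $[R,2R)$. Let $U_b$ be the union of the $r$-cells that meet the ball defining $D_b(R)$. It consists of at most $4^d$ cells and lies in a ball of radius $3R$. Put $k_b=\pi_b(\X\setminus U_b)$. Since $b$ is not exposed, condition (iii) fails, and so
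\[
Q^{d-1}<k_b\le Q^\sigma.
\]
If $\sigma=d-1$, this is the desired contradiction.

Otherwise $\sigma=2/(\beta-1)$. There is a power of two $k\in[1,Q^\sigma]$ such that $k\le k_b<2k$ for at least $ch^{-d}/\log n$ of our buckets. We use one prior for each possible $k$. Put $\Delta=k^{-1/2}$. By (\ref{eq:ident}), $R^\alpha=Q^{-\sigma/2}\le\Delta$. Hence $\Delta^{\beta/d}\ge R$, and the $\Delta$-windows have side $w\ge8r$. Draw a random window, and choose one $r$-cell uniformly and independently from each of its $8r$-cells. This defines $G$ and $H$ as in Lemma~\ref{lem:hard}(b).

Let $\Omega_b$ be the event that no cell of $U_b$ is chosen. On $\Omega_b$ we have $\Delta^2\pi_b(G)\le\Delta^2k_b\le2$. For any other $r$-cell, the probability that it is chosen and $\Omega_b$ occurs is at least $w^d8^{-d}(1-4^d8^{-d})\ge c\Delta^\beta$. So $\E[\pi_b(G)\mathbf 1_{\Omega_b}]\ge c\Delta^\beta k$, and Lemma~\ref{lem:noise} yields
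\[
E\ge\frac{c\,h^{-d}s^d}{\log n}\,\Delta^{1+\beta}k
=\frac{c\,h^{-d}s^d}{\log n}\,k^{-1/\sigma}
\ge\frac{c\,h^{-d}s^d}{Q\log n}=\frac{c\,h^a}{\log n}.
\]
This contradicts (\ref{eq:contra}).\qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{sec:upper}

Fix $\D\in\PP(K)$ with support $A$. By A3, $\mu(B(x,r))\ge r^d/K^2$ for $x\in A$ and $r\le1$.

\paragraph{The cost of a bucket.}
Given the seed, let $m_b=\int\phi_b\,d\mu$ and $S_b=\int f\phi_b\,d\mu$. We ignore buckets with $m_b=0$. Each example adds $\pm1$ to the vote in $b$ with probabilities $p_\pm=(m_b\pm S_b)/2$. By Chernoff's bound, the vote is tied or has sign opposite to $S_b$ with probability at most
\[
\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^n\le\exp\big(-nS_b^2/(2m_b)\big).
\]
The \emph{cost} of $b$, meaning its contribution to the excess risk, is therefore at most
\begin{equation}\label{eq:cost}
\min\Big\{\int f_+\phi_b\,d\mu,\int f_-\phi_b\,d\mu\Big\}+|S_b|\exp\Big(-\frac{nS_b^2}{2m_b}\Big),
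\end{equation}
where $f_\pm$ are the positive and negative parts of $f$. It is also at most $\int|f|\phi_b\,d\mu$. If $ctm_b\le|S_b|\le Ctm_b$, the second term of (\ref{eq:cost}) is at most
\begin{equation}\label{eq:vote}
\frac C{nt}\exp(-cnt^2m_b).
\end{equation}

\paragraph{Level sets.}
Let $A_t=\{x\in A:t\le|f(x)|\le2t\}$, and suppose that $r\le1$ and $t\ge4Kr^\alpha$. For $x\in A_t$, the function $f$ has constant sign on $B(x,r)\cap\X$, and $t/2\le|f|\le3t$ there. Take a maximal subset of $A_t$ with pairwise distances exceeding $r$. The balls of radius $r/2$ about its points are disjoint and have mass at least $cr^d$, so by A2 there are at most $Ct^\beta r^{-d}$ of them. The balls of radius $2r$ cover $A_t+B(0,r)$, whence
\begin{equation}\label{eq:level}
V_t(r):=\lambda\big(A_t+B(0,r)\big)\le Ct^\beta.
\end{equation}
For both learners we put $t_0=4Kh^\alpha$. By A2, $\int_{|f|<t_0}|f|\,d\mu\le Ch^a$.

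\subsection*{The shifted grid}

The cubes containing no point of $A$ with $|f|\ge t_0$ cost $Ch^a$ in total. Every other cube meets $A_t$ for some $t=2^jt_0\le1$, $j\ge0$. On it $f$ has constant sign, so its cost is at most (\ref{eq:vote}).

Let $N_t(y)$ be the expected number of cubes that meet $A_t$ and have mass less than $y$. We claim that
\begin{equation}\label{eq:count}
N_t(y)\le Ct^\beta h^{-d-1}y^{1/d}.
\end{equation}
Put $\delta=(K^2y)^{1/d}$. The expected number of cube centers in a set is $h^{-d}$ times its volume, so (\ref{eq:level}) gives the claim when $\delta\ge h/2$. If $\delta<h/2$, a cube whose center is within $h/2-\delta$ of $A_t$ has mass at least $y$. Thus
\[
N_t(y)\le h^{-d}\big(V_t(h/2)-V_t(h/2-\delta)\big).
\]
Now use the inequality $V_t(r)\le(r/r')^dV_t(r')$ for $0<r'\le r$, which goes back to \citet{Kne51}. For cubes it follows by enlarging one coordinate at a time: each line in that direction meets the set in intervals of length at least $2r'$, and each interval grows by $2(r-r')$. The difference above is thus at most $2d(\delta/h)V_t(h/2)$, which proves (\ref{eq:count}).

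With $u=cnt^2$, the cubes meeting $A_t$ have expected total cost at most
\[
\frac C{nt}\int_0^\infty ue^{-uy}N_t(y)\,dy\le C\,t^{\beta-1-2/d}\,(nh^d)^{-1-1/d}.
\]
If $\beta\le1+2/d$, this is largest at $t=t_0$, where it is at most $Ch^a$ because $nh^d=h^{-2\alpha}$. If $\beta>1+2/d$, it is at most $C(s/h)^{d+1}=Ch^a$, by (\ref{eq:ident}) with $\sigma=d$. Summing over the $O(\log n)$ values of $t$ gives $\Ex(\D)\le Ch^a\log n=Cn^{-\gc}\log n$.

\subsection*{The halo based learner}

Now $\beta>1+2/d$, and the parameters are those of Algorithm~\ref{alg}. We will use $1+2/\tau=\beta$ and $h^{-d}/(nQ)=h^a$.

Bucket $z$ is supported in $B(o_z,\rho)$. Let $\delta_z=\rho-\dist(o_z,A)$ be the depth to which $A$ enters this ball. It has a density bounded by $1/R$, and $m_z=0$ if $\delta_z<0$. If $\delta_z>0$, let $x\in A$ be nearest to $o_z$. Then $\chi_z\ge\psi(2\delta_z)/(4d)$ on $B(x,\delta_z)$, and hence
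\begin{equation}\label{eq:depth}
nm_z\ge c(\delta_z/s)^\tau\qquad\text{whenever }\delta_z\ge s.
\end{equation}
Put $t_1=4K(6R)^\alpha$. We split the buckets into three classes, which do not depend on $\rho$.

\paragraph{Case I: $B(o_z,3R)$ contains a point of $A$ with $|f|\ge t_1$.}
This ball meets $A_t$ for some $t=2^jt_1\le1$, $j\ge0$. Then $f$ has constant sign on the bucket, with $t/2\le|f|\le3t$. By (\ref{eq:vote}) and (\ref{eq:depth}), the expected cost is at most
\[
\frac C{nt}\cdot\frac sR\Big(1+\int_1^\infty e^{-ct^2y^\tau}dy\Big)\le\frac C{nQ}\,t^{-1-2/\tau}=\frac C{nQ}\,t^{-\beta}.
\]
The core lies in $A_t+B(0,6R)$, so by (\ref{eq:level}) there are at most $Ct^\beta h^{-d}$ such buckets. Each $t$ contributes at most $Ch^a$, and the total is at most $Ch^a\log n$.

\medskip
In the remaining cases $|f|<t_1$ on $A\cap B(o_z,3R)$. Write
\[
G_z=\int|f|(\phi_z-\chi_z)\,d\mu,\qquad H_z=\int|f|\chi_z\,d\mu,\qquad m'_z=\int\chi_z\,d\mu.
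\]
The cost is at most $G_z+H_z$. Also $H_z\le t_1m'_z$ and $G_z\le t_1(m_z-m'_z)$. Note that $\zeta t_1^{1+\beta}\le Ch^a\log n$.

\paragraph{Case II: not Case I, and $|f|<t_0$ on $A\cap T_z$.}
The $G_z$ sum to at most $Ch^a$. By Lemma~\ref{lem:halo} and A2, the expected sum of the $H_z$ is at most
\[
C\zeta\int_{|f|<t_1}|f|\,d\mu\le C\zeta t_1^{1+\beta}\le Ch^a\log n.
\]

\paragraph{Case III: all other buckets.}
The core meets $A_t$ for some $t=2^jt_0<t_1$, $j\ge0$. By (\ref{eq:level}) there are at most $Ct^\beta h^{-d}$ such buckets for each $t$, and at most $Ct_1^\beta h^{-d}$ altogether. Lemma~\ref{lem:halo} gives $m'_z\le C\zeta h^d$, so over this class
\begin{equation}\label{eq:afford}
\sum_zt_1m'_z\le C\zeta t_1^{1+\beta}\le Ch^a\log n.
\end{equation}
A bucket with $G_z\le4t_1m'_z$ costs at most $5t_1m'_z$, which (\ref{eq:afford}) covers.

Suppose instead that $G_z>4t_1m'_z$. Then $m'_z\le m_z/5$ and $H_z\le G_z/4$. On the core, $f$ has constant sign and $t/2\le|f|\le3t$, so $ctm_z\le|S_z|\le Ctm_z$. The first term of (\ref{eq:cost}) is at most $H_z$, which (\ref{eq:afford}) again covers. Since the core meets $A$, we have $\delta_z\ge2R-h\ge R$, and (\ref{eq:depth}) gives $nm_z\ge cQ^\tau$. By (\ref{eq:vote}), the second term is at most
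\[
\frac C{nt}\exp(-ct^2Q^\tau)\le\frac C{nt}(t^2Q^\tau)^{-1/\tau}=\frac C{nQ}\,t^{-\beta}.
\]
As in Case I, these terms sum to at most $Ch^a\log n$.

\medskip
The three cases together give $\Ex(\D)\le Ch^a\log n=Cn^{-\gh}\log n$.\qed

\appendix

\section{Proof of Lemma~\ref{lem:halo}}\label{app:halo}

Let $\Psi=\int_0^{3R}\psi(\delta)\,d\delta$. Direct integration gives $\Psi\le CsQ^{\sigma-d+1}\log n$, so by (\ref{eq:ident}),
\[
h^{-d}R^{d-1}\Psi\le Ch^{-d}s^dQ^\sigma\log n=C\zeta.
\]
Integrating over concentric cubes gives $\int\chi_z\,d\lambda\le CR^{d-1}\Psi$, which is the third claim.

Fix $x$, and let $Z(x)=\{z:\nrm{x-o_z}\le3R\}$. Only these $z$ can have $\chi_z(x)>0$. Each coordinate of $z\in Z(x)$ ranges over at most $m$ consecutive integers. Since $\E_\rho\chi_z(x)\le\Psi/R$, the expected sum is at most $m^d\Psi/R\le C\zeta$. This is the second claim.

Let $\ell=hm^{1-d}$. Since $\sigma<d$, we have $\zeta\to0$, so $\Psi/\ell\le C\zeta\le1$ for large $n$. The coordinate $o_{z,i}$ is a multiple of $\ell$. It determines $z_i$ and the other coordinates of $z$ modulo $m$, and hence determines $z$ within $Z(x)$. Assign to each $z$ its \emph{face}, the first pair $(i,\pm)$ with $\nrm{x-o_z}=\pm(x_i-o_{z,i})$. Among the $z\in Z(x)$ with a given face, the depths $\rho-\nrm{x-o_z}$ are $\ell$-separated and at most $3R$. As $\psi$ decreases on $[0,\infty)$, their $\psi$-values sum to at most $1+\Psi/\ell\le2$. There are $2d$ faces, which gives the first claim.\qed

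\paragraph{Drawing a bucket.}
Choose a face $(i,\pm)$ uniformly. With probability $1/2$ put $k=0$. Otherwise draw $\delta\in[0,3R]$ with density $\psi/\Psi$, by inversion, and put $k=\lceil\delta/\ell\rceil$. Since $\Psi\le\ell$, each $k\le3R/\ell$ has probability $P(k)\ge\psi(k\ell)/2$.

At most one $z\in Z(x)$ has the chosen face and depth in $[k\ell,(k+1)\ell)$. It is read off from the base-$m$ digits of $o_{z,i}/\ell$. If it exists, output it with probability $2d\,\chi_z(x)/P(k)\le1$. In all other cases output the bucket whose core contains $x$. The output has law $(\phi_z(x))_z$. The procedure takes $O(d)$ steps, counting real arithmetic, floors, powers, logarithms and uniform random draws as unit operations.

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

If $G\cup H$ is $\kappa$-regular, its volume lies in $[\kappa,1]$, which gives A3.

The function $f$ is constant on $G$ and $\alpha$-H\"older with constant $1/2$ on $H$. For $x\in G$ and $y\in H$,
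\[
|f(x)-f(y)|\le\Delta+\tfrac12\nrm{x-y}^\alpha\le\tfrac32\nrm{x-y}^\alpha.
\]
Extend $f$ to $\X$ by $x\mapsto\inf_{y\in G\cup H}\{f(y)+\frac32\nrm{x-y}^\alpha\}$ and truncate to $[-1,1]$. This gives A1.

On the support, $|f|\ge\Delta/2$. For $\Delta/2\le t\le1$, the support points with $|f|\le t$ are within $(2t)^{1/\alpha}$ of $W$. They occupy volume at most $(w+2(2t)^{1/\alpha})^d$. This is $O(t^\beta)$, because $w\le16(2t)^{\beta/d}$ and $t^{1/\alpha}\le t^{\beta/d}$. This gives A2.

For regularity, let $x\in G\cup H$ and $t\le1$. We use the fact that a cube of side $r$ containing $x$ covers volume at least $\min\{t,r\}^d$ of $B(x,t)$.

(a) If $t\le4r$, the cell of $x$ covers volume at least $(t/4)^d$. If $t>4r$, at least $(t/(2r))^d$ cells meet $B(x,t/2)$. Each of them touches a cell of $G\cup H$, possibly itself, and that cell lies in $B(x,t)$. No cell is counted more than $3^d$ times, so the volume covered is at least $(t/6)^d$.

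(b) First let $t\le w$. If $x\in H$, or if $t\le16r$, the cell of $x$ covers volume at least $(t/16)^d$. Otherwise, the $8r$-cells of $W$ that meet $B(x,t/2)$ lie in $B(x,t)$ and have total volume at least $(t/2)^d$. A fraction $8^{-d}$ of each belongs to $G$, which again gives $(t/16)^d$. For $w<t\le4w$, the case $t=w$ gives $(t/64)^d$. For $t>4w$, the set $H$ alone covers volume at least $t^d-(3w)^d\ge t^d/4$.\qed

\end{document}
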